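# An elementary proof of asymptotic normality for a robust estimator of the conditional tail dependence coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goegebeur, Guillou, Le Ho and Qin (2020) showed that the local minimum density power divergence equations for the conditional tail dependence coefficient have a consistent and asymptotically normal solution when the conditional margins are estimated by kernel smoothing. Their setting is a Hall-type tail model with Hölder continuous dependence on the covariate, a non-random threshold, a fixed second order parameter, and rate conditions on the threshold and the two bandwidths. We give a short, self-contained proof of this theorem under slightly weaker assumptions. A second moment bound shows that, with probability tending to one, estimating the margins does not change which local observations exceed the threshold. Lyapunov's theorem and a contraction argument do the rest. No empirical process theory is used.

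*AMS subject classifications:* primary 62G32; secondary 62G35, 62G20

*Keywords:* Coefficient of tail dependence; Estimated margins; Estimating equations; Local estimation

## 1. Introduction

The coefficient of tail dependence, see [12], describes how fast the probability that two variables are simultaneously extreme decays. To estimate it, one usually brings both variables to a common scale and estimates the tail index of their minimum. When covariates are present, this change of scale involves conditional distribution functions, and these have to be estimated as well. The transformed observations are then dependent, which is the main obstacle in the asymptotic analysis.

Consider a response $Y=(Y^{(1)},Y^{(2)})$ and a covariate $X\in\mathbb R^p$ with density $f_X$ and support $S_X$. The conditional distribution functions $F_j(\cdot|x)$ of $Y^{(j)}$, $j\in\{1,2\}$, are continuous. The model concerns the variable $Z:=\min_j\{1-F_j(Y^{(j)}|X)\}^{-1}$, and states that for all $x\in S_X$ and $z\ge1$,

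$$\overline F_Z(z|x):=\Pr(Z>z|X=x)=C(x)z^{-1/\eta(x)}\left\{1+\frac{\delta_Z(z|x)}{\eta(x)}\right\},\tag{1}$$

$$\delta_Z(z|x)=A(x)\exp\left\{\int_1^z\frac{\varepsilon(t|x)}{t}\,dt\right\},\tag{2}$$

with $A(x)\in\mathbb R$ and $\varepsilon(z|x)\to-\tau(x)<0$ as $z\to\infty$. The quantity of interest is the conditional tail dependence coefficient $\eta(x)\in(0,1]$.

A robust estimator is obtained by fitting the extended Pareto distribution of [3] with the minimum density power divergence (MDPD) criterion of [2]. This was done in [5] without covariates, in [4] for a conditional tail index, and by Goegebeur, Guillou, Le Ho and Qin [9] for $\eta(x)$. The main result of [9], its Theorem 3.2, gives consistency and asymptotic normality when the margins are estimated. The proof in [9], the only one we know of, has four ingredients:

- a functional limit theorem for four tail processes;
- the analysis of the estimating equations in [4];
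- a uniform convergence rate for kernel estimators from [6];
- a theorem of [14] on empirical processes indexed by estimated functions, applied after a long calculation with envelopes.

Our aim is to prove that theorem, with the same limit and under hypotheses implied by those of [9], using none of these ingredients. Two observations make this possible. First, the bandwidth condition of [9] makes the marginal errors so small that the exceedances in the local window are unchanged, and their logarithms move by $o_P(1)$ in Euclidean norm. Both facts follow from one moment computation, Lemma 3.1. Second, the estimating function is Lipschitz in the log-excess, and its limit law is needed at only one parameter value. The only general theorems we use are Lyapunov's central limit theorem and Banach's fixed point theorem.

Several steps have antecedents. The reduction to known margins, the integration by parts against the survival function, and the use of the uniform margins to bound the mass near a given level all appear in [9]. Comparisons between tail estimators based on true and on approximate data are also made in [8, 13]. Our mean squared error bound is the usual one for kernel regression, see [10, Chapter 5], and combining an error bound with a bound on the mass near a boundary is familiar from plug-in classification [1]. The construction of a consistent root is classical, see [7, 11]. What we add is Lemma 3.1 and the short route it opens. Every step is proved below.

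Section 2 defines the estimator and treats known margins. Section 3 turns to estimated margins and contains the main theorem. The proofs are collected in the Appendix.

## 2. Case of known margins

Let $(X_i,Y_i)$, $i\in\{1,\dots,n\}$, be independent copies of $(X,Y)$, with corresponding $Z_i$. Throughout, $x$ is a fixed interior point of $S_X$ with $f_X(x)>0$, and $\eta_0:=\eta(x)$, $\rho_0:=-\tau(x)\eta_0$. We write $B_x(r)$ for the closed ball with center $x$ and radius $r$ in a given norm $\|\cdot\|$ on $\mathbb R^p$, and $\rightsquigarrow$ for convergence in distribution.

**Assumption $(\mathcal H)$.** The functions $f_X$, $C$ and $\eta$ are Hölder continuous on $S_X$, with positive exponents $\delta_{f_X}$, $\delta_C$ and $\delta_\eta$. For some $M_\varepsilon,\delta_\varepsilon>0$ and all $x',x''\in S_X$, $\sup_{z\ge1}|\varepsilon(z|x')-\varepsilon(z|x'')|\le M_\varepsilon\|x'-x''\|^{\delta_\varepsilon}$.

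**Assumption $(\mathcal K_1)$.** The kernel $K$ is a bounded probability density that vanishes outside $B_0(1)$.

Given a non-random bandwidth $h_n$ and a non-random threshold $u_n$, put

$$k_n:=nh_n^p\overline F_Z(u_n|x)f_X(x),\qquad \delta_n:=\delta_Z(u_n|x),\qquad K_i:=K\Big(\frac{x-X_i}{h_n}\Big),\qquad W_i:=\ln\frac{Z_i}{u_n},$$

and let $I_n:=\{i:X_i\in B_x(h_n)\}$, so that $K_i=0$ for $i\notin I_n$. For a function $\phi$ on $[0,\infty)$, define

$$P_n\phi:=\frac1{k_n}\sum_{i\in I_n:\,W_i>0}K_i\,\phi(W_i),\qquad P\phi:=\frac1{\eta_0}\int_0^\infty\phi(w)e^{-w/\eta_0}dw.$$

Fix a tuning parameter $\alpha\ge0$ and a value $\widetilde\rho<0$, which need not equal $\rho_0$. For $\theta=(\eta,\delta)^\top$ with $\eta>0$ and $\delta>\max(-1,\eta/\widetilde\rho)$, the extended Pareto density on $[1,\infty)$ is

$$g_\theta(z):=\frac{z^{-1/\eta-1}}{\eta}\left\{1+\delta(1-z^{\widetilde\rho/\eta})\right\}^{-1/\eta-1}\left[1+\delta\left\{1-(1+\widetilde\rho/\eta)z^{\widetilde\rho/\eta}\right\}\right].$$

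Up to a positive factor, the local MDPD equations [9, (4) and (5)] are

$$P_n\psi_\theta=0,\qquad\text{where}\quad \psi_\theta(w):=\int_1^\infty g_\theta^\alpha(z)\,\partial_\theta g_\theta(z)\,dz-g_\theta^{\alpha-1}(e^w)\,\partial_\theta g_\theta(e^w).\tag{3}$$

Their target is $\theta_0:=(\eta_0,0)^\top$. For consistency we assume that

$$h_n\to0,\qquad u_n\to\infty,\qquad k_n\to\infty,\qquad h_n^{\delta_\eta\wedge\delta_\varepsilon}\ln u_n\to0.\tag{4}$$

For asymptotic normality we also assume, with $\gamma:=\delta_C\wedge\delta_\eta$, that

$$\sqrt{nh_n^p\overline F_Z(u_n|x)}\;\delta_n\to\lambda\in\mathbb R,\qquad \sqrt{k_n}\,h_n^\gamma\to0.\tag{5}$$

The asymptotic bias is described by the functional

$$D\phi:=\frac1{\eta_0}\int_0^\infty\phi'(w)\,e^{-w/\eta_0}\big(e^{-\tau(x)w}-1\big)\,dw.$$

**Theorem 2.1.** *Assume (1), (2), $(\mathcal H)$, $(\mathcal K_1)$ and (4), and let $\phi$ be a Lipschitz function on $[0,\infty)$, possibly vector-valued. Then $P_n\phi\to P\phi$ in probability. If moreover (5) holds and $P\phi=0$, then*

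$$\sqrt{k_n}\,P_n\phi\rightsquigarrow\mathcal N\Big(\lambda\sqrt{f_X(x)}\,D\phi,\ \|K\|_2^2\,P(\phi\phi^\top)\Big).$$

To describe the limit law of the estimator, set $\beta:=\alpha(1+\eta_0)$, $b:=1+\beta$, and

$$\boldsymbol a(t):=\big(t-1,\ (1-\widetilde\rho)e^{\widetilde\rho t}-1\big)^\top,\qquad \boldsymbol v(t):=\big(1,\ e^{-\beta t},\ e^{-(\beta-\widetilde\rho)t},\ \eta_0te^{-\beta t}\big)^\top.$$

Define

$$\boldsymbol B:=\eta_0^{-\alpha-2}\begin{bmatrix}-\frac{\eta_0\beta}{b^2}&\eta_0&0&-1\\[3pt]-\frac{\eta_0\widetilde\rho\beta}{b(b-\widetilde\rho)}&\eta_0&-\eta_0(1-\widetilde\rho)&0\end{bmatrix},\qquad \boldsymbol C:=\eta_0^{-\alpha-2}\int_0^\infty\boldsymbol a(t)\boldsymbol a(t)^\top e^{-bt}dt,$$

$$\boldsymbol\Sigma:=\|K\|_2^2\int_0^\infty\boldsymbol v(t)\boldsymbol v(t)^\top e^{-t}dt,\qquad \boldsymbol d:=\frac1{\eta_0}\int_0^\infty\boldsymbol v'(t)(e^{\rho_0t}-1)e^{-t}dt.$$

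The matrix $\boldsymbol C$ is positive definite, since the two components of $\boldsymbol a$ are linearly independent.

**Theorem 2.2.** *Assume (1), (2), $(\mathcal H)$, $(\mathcal K_1)$ and (4). There is a fixed ball centered at $\theta_0$ in which, with probability tending to one, (3) has exactly one solution $\widehat\theta_n$, and $\widehat\theta_n\to\theta_0$ in probability. If (5) also holds, then*

$$\sqrt{k_n}\,(\widehat\theta_n-\theta_0)\rightsquigarrow\mathcal N_2\Big(-\lambda\sqrt{f_X(x)}\,\boldsymbol C^{-1}\boldsymbol B\boldsymbol d,\ \boldsymbol C^{-1}\boldsymbol B\boldsymbol\Sigma\boldsymbol B^\top\boldsymbol C^{-1}\Big).$$

The constants are exactly the $\boldsymbol B(\widetilde\rho)$, $\boldsymbol C(\widetilde\rho)$, $\boldsymbol\Sigma(\widetilde\rho)$ and $\boldsymbol d$ of [9]. Indeed, with $b_2:=1+2\beta$, the formula $\int_0^\infty t^je^{-st}dt=j!/s^{j+1}$ gives the lower triangles

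$$\frac{\boldsymbol C}{\eta_0^{-\alpha-2}}=\begin{bmatrix}\frac{1+\beta^2}{b^3}&\\[3pt]\frac{\widetilde\rho(1-\widetilde\rho)(1+\beta+\beta^2)+\widetilde\rho\beta^3}{b^2(b-\widetilde\rho)^2}&\frac{\widetilde\rho^2\{1-\widetilde\rho+\beta(\beta-\widetilde\rho)\}}{b(b-\widetilde\rho)(b-2\widetilde\rho)}\end{bmatrix},\qquad
\frac{\boldsymbol\Sigma}{\|K\|_2^2}=\begin{bmatrix}1&&&\\ \frac1b&\frac1{b_2}&&\\[2pt] \frac1{b-\widetilde\rho}&\frac1{b_2-\widetilde\rho}&\frac1{b_2-2\widetilde\rho}&\\[2pt] \frac{\eta_0}{b^2}&\frac{\eta_0}{b_2^2}&\frac{\eta_0}{(b_2-\widetilde\rho)^2}&\frac{2\eta_0^2}{b_2^3}\end{bmatrix},$$

as well as

$$\boldsymbol d=\left(0,\ \frac{-\beta\rho_0}{\eta_0b(b-\rho_0)},\ \frac{-(\beta-\widetilde\rho)\rho_0}{\eta_0(b-\widetilde\rho)(b-\widetilde\rho-\rho_0)},\ \frac{\rho_0(1-\rho_0-\beta^2)}{b^2(b-\rho_0)^2}\right)^\top.$$

## 3. Case of unknown margins

We now replace $F_j$ by the kernel estimator

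$$F_{n,j}(y|x'):=\frac{\sum_{l=1}^nK\{(x'-X_l)/c_n\}\,\mathbb 1_{(Y_l^{(j)}\le y)}}{\sum_{l=1}^nK\{(x'-X_l)/c_n\}},$$

which uses the whole sample and a non-random bandwidth $c_n$. Put

$$V_i:=\frac1{Z_i}=\max_j\{1-F_j(Y_i^{(j)}|X_i)\},\qquad \breve V_i:=\max_j\{1-F_{n,j}(Y_i^{(j)}|X_i)\}.$$

Let $\breve Z_i:=1/\breve V_i$ and $\breve W_i:=\ln(\breve Z_i/u_n)$, and define $\breve P_n$ as $P_n$ with $\breve W_i$ in place of $W_i$. The estimating equations become

$$\breve P_n\psi_\theta=0.\tag{6}$$

**Assumption $(\mathcal F)$.** For some $M_F,\delta_F>0$, we have $|F_j(y|x')-F_j(y|x'')|\le M_F\|x'-x''\|^{\delta_F}$ for all $y\in\mathbb R$, $x',x''\in S_X$ and $j\in\{1,2\}$.

**Assumption $(\mathcal K_2')$.** Assumption $(\mathcal K_1)$ holds, and $K\ge m$ on $B_0(\kappa)$ for some $m,\kappa>0$.

The two bandwidths are linked by the condition

$$c_n\to0,\qquad nh_n^ps_n\to0,\qquad\text{where } s_n:=(nc_n^p)^{-1/2}+c_n^{\delta_F}.\tag{7}$$

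The next lemma is the key to the proof. It compares each marginal error with the distance from the observation to a prescribed level. The reason it holds is that the errors have size $s_n$, while only about $nh_n^ps_n$ local observations are expected to lie that close to the level.

**Lemma 3.1.** *Assume that $f_X$ is continuous at $x$, that $h_n\to0$, and that $(\mathcal F)$, $(\mathcal K_2')$ and (7) hold. Then, for every non-random real sequence $a_n$,*

$$\sum_{i\in I_n}\left(\frac{\breve V_i-V_i}{V_i-a_n}\right)^2=o_P(1).$$

Taking $a_n=1/u_n$ shows that no local observation crosses the threshold. Taking $a_n=0$ controls the changes in the log-excesses. Together, the two choices give the following result.

**Theorem 3.1.** *Assume (1), (2), $(\mathcal H)$, $(\mathcal F)$, $(\mathcal K_2')$, (4) and (7). With probability tending to one, the $\breve W_i$, $i\in I_n$, are finite and $\{i\in I_n:\breve W_i>0\}=\{i\in I_n:W_i>0\}$. Moreover, for every Lipschitz function $\phi$,*

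$$\sqrt{k_n}\,(\breve P_n\phi-P_n\phi)=o_P(1).$$

The main theorem is as follows.

**Theorem 3.2.** *Let $\alpha\ge0$ and $\widetilde\rho<0$, and let $x$ be an interior point of $S_X$ with $f_X(x)>0$. Assume (1), (2), $(\mathcal H)$, $(\mathcal F)$, $(\mathcal K_2')$, (4) and (7). There is a fixed ball centered at $\theta_0$ in which, with probability tending to one, (6) has exactly one solution $\{\breve\eta_n(x),\breve\delta_{Z,n}(x)\}$, and this solution converges in probability to $(\eta_0,0)$. If (5) also holds, then*

$$\sqrt{nh_n^p\overline F_Z(u_n|x)f_X(x)}\begin{bmatrix}\breve\eta_n(x)-\eta_0\\ \breve\delta_{Z,n}(x)\end{bmatrix}\rightsquigarrow\mathcal N_2\Big(-\lambda\sqrt{f_X(x)}\,\boldsymbol C^{-1}\boldsymbol B\boldsymbol d,\ \boldsymbol C^{-1}\boldsymbol B\boldsymbol\Sigma\boldsymbol B^\top\boldsymbol C^{-1}\Big).$$

This contains [9, Theorem 3.2], as a comparison of the hypotheses shows.

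- The model, $(\mathcal H)$, $(\mathcal F)$, $(\mathcal K_2')$, (4) and the first half of (5) are all assumed in [9]. Here $\delta_F$ is the smaller of the two marginal exponents used there, and (4), (5) and (7) only involve small bandwidths, so the Hölder conditions are used only at small distances.
- In [9], $c_n\to0$ and $nh_n^p\max\{|\ln c_n|^{q/2}(nc_n^p)^{-1/2},c_n^\delta\}\to0$, with $q>1$ and $0<\delta<\delta_F$. This implies (7).
- For normality, [9] requires $\sqrt{k_n}\,h_n^{\delta_{f_X}\wedge\delta_C}\to0$ and $\sqrt{k_n}\,h_n^{\delta_\eta}\ln u_n\to0$. These imply the second half of (5).

We do not need the condition of [9] on the subgraph of $K$, its global bounds on $f_X$, or its condition on the boundary of $S_X$. The proof also covers $\alpha=0$, where $\psi_\theta$ grows linearly in $w$, with no extra work. As in [9], the result concerns a local solution of the equations, and (7) restricts the local sample size to $nh_n^p=o(1/s_n)$.

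## Appendix. Proofs

All statements are for $n$ large enough, and $M$ denotes a finite constant that may change from line to line.

**Proof of Theorem 2.1.** All estimates are uniform in $x'\in B_x(h_n)$ and $w\ge0$. We write $R_n$ for any term of order $o(\delta_n)+O(h_n^\gamma)$. Note that $\delta_n\to0$ by (2), so $R_n\to0$. Under (5), we also have $\sqrt{k_n}R_n\to0$.

We first expand the law of the log-excess $W:=\ln(Z/u_n)$. Since $\overline F_Z(1|\cdot)=1$, setting $z=1$ in (1) and (2) gives $C\neq0$ and $A=\eta(1/C-1)$. Hence $A(x')=A(x)+O(h_n^\gamma)$. The exponential factor of $\delta_Z(u_n|x)$ in (2) tends to zero, and replacing $x$ by $x'$ multiplies it by $\exp\{O(h_n^{\delta_\varepsilon}\ln u_n)\}\to1$. Therefore

$$\delta_Z(u_n|x')=\delta_n+R_n,\qquad \omega_n(x'):=\frac{f_X(x')\overline F_Z(u_n|x')}{f_X(x)\overline F_Z(u_n|x)}\to1,\tag{8}$$

where the second statement also uses $h_n^{\delta_\eta}\ln u_n\to0$.

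With $J_n(w):=\int_0^w\varepsilon(u_ne^t|x')\,dt$, the model gives the identity

$$\Pr(W>w|W>0,X=x')=e^{-w/\eta(x')}\left[1+\frac{\delta_Z(u_n|x')}{\eta(x')+\delta_Z(u_n|x')}\big\{e^{J_n(w)}-1\big\}\right].$$

By (8), the fraction equals $\delta_n/\eta_0+R_n$. By $(\mathcal H)$, $\sup_{z\ge u_n}|\varepsilon(z|x')+\tau(x)|\to0$, so $J_n(w)\le0$ and $e^{J_n(w)}=e^{-\tau(x)w}+o(1)w$. Since $\eta\le1$, we also have $e^{-w/\eta(x')}=e^{-w/\eta_0}+O(h_n^\gamma)we^{-w}$. Thus

$$\Pr(W>w|W>0,X=x')=e^{-w/\eta_0}+\frac{\delta_n}{\eta_0}e^{-w/\eta_0}\big(e^{-\tau(x)w}-1\big)+(1+w)e^{-w}R_n.$$

Let $\chi$ be locally Lipschitz with $\chi'$ of polynomial growth. Multiplying by $\chi'(w)$, integrating over $w\ge0$ and adding $\chi(0)$ yields

$$E\{\chi(W)|W>0,X=x'\}=P\chi+\delta_nD\chi+R_n.\tag{9}$$

By the Cramér–Wold device we may assume that $\phi$ is real-valued. Put $\xi_i:=K_i\phi(W_i)\mathbb 1_{(W_i>0)}$, so that $P_n\phi=k_n^{-1}\sum_{i=1}^n\xi_i$. For $j\in\{1,2,4\}$, (8) and (9) with $\chi=\phi^j$ give

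$$\frac n{k_n}E\xi_1^j=\int K^j(t)\,\omega_n(x-h_nt)\,E\{\phi^j(W)|W>0,X=x-h_nt\}\,dt\longrightarrow P(\phi^j)\int K^j(t)\,dt.$$

So $P_n\phi$ has mean tending to $P\phi$ and variance $O(1/k_n)$, which proves the first claim.

If $P\phi=0$, the same formula gives $(n/k_n)E\xi_1=\delta_nD\phi+R_n$. Under (5), the sum of the i.i.d. variables $\xi_i/\sqrt{k_n}$ then has mean tending to $\lambda\sqrt{f_X(x)}D\phi$ and variance tending to $\|K\|_2^2P(\phi^2)$. The sum of their fourth moments is $O(1/k_n)$. Lyapunov's theorem gives the second claim. ∎

**Proof of Lemma 3.1.** We begin with the mean squared error at a single observation. Fix $i$ and $j$, and work on the event $\{i\in I_n\}$. Let $\pi_l$ be the weight of observation $l$ in $F_{n,j}(\cdot|X_i)$, let $\pi^*:=\max_l\pi_l\le1$, and write

$$\Delta_{ij}:=F_{n,j}(Y_i^{(j)}|X_i)-F_j(Y_i^{(j)}|X_i)=\sum_{l=1}^n\pi_l\Big\{\mathbb 1_{(Y_l^{(j)}\le Y_i^{(j)})}-F_j(Y_i^{(j)}|X_i)\Big\}.$$

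Condition on $X_1,\dots,X_n$ and $Y_i$. The term $l=i$ is then a constant in $[0,\pi^*]$. The other indicators are independent, with means $F_j(Y_i^{(j)}|X_l)$, and $\pi_l>0$ forces $\|X_l-X_i\|\le c_n$. Hence $\Delta_{ij}$ has variance at most $\sum_l\pi_l^2\le\pi^*$ and, by $(\mathcal F)$, mean at most $\pi^*+M_Fc_n^{\delta_F}$ in absolute value. It follows that

$$E(\Delta_{ij}^2|X_1,\dots,X_n,Y_i)\le3\pi^*+2M_F^2c_n^{2\delta_F}.$$

By $(\mathcal K_2')$, $\pi^*\le\|K\|_\infty/\{m(1+N)\}$, where $N$ counts the $l\ne i$ with $\|X_l-X_i\|\le\kappa c_n$. Given $(X_i,Y_i)$, the variable $N$ is binomial with parameters $n-1$ and $q_n$, say. Since $f_X\ge f_X(x)/2$ near $x$, we have $q_n\ge c_n^p/M$. Also,

$$E\left(\frac1{1+N}\,\Big|\,X_i,Y_i\right)=\frac{1-(1-q_n)^n}{nq_n}\le\frac1{nq_n}.$$

As $|\breve V_i-V_i|\le\max_j|\Delta_{ij}|$, there is a constant $M_0$ such that, on $\{i\in I_n\}$,

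$$E\{(\breve V_i-V_i)^2|X_i,Y_i\}\le M_0^2s_n^2.\tag{10}$$

Now let $T_i$ be the $i$th summand in the lemma, and let $\varphi(t):=\min\{1,M_0^2s_n^2/(t-a_n)^2\}$. Since $V_i$ is a function of $(X_i,Y_i)$, (10) gives $E(T_i\wedge1|X_i,Y_i)\le\varphi(V_i)$ on $\{i\in I_n\}$. Given $X_i$, the variable $V_i$ is the maximum of two uniform variables $U_1,U_2$ on $(0,1)$. In particular, $V_i\ne a_n$ almost surely, and $\varphi(V_i)\le\varphi(U_1)+\varphi(U_2)$. Consequently,

$$E\sum_{i\in I_n}(T_i\wedge1)\le n\Pr\{X\in B_x(h_n)\}\cdot2\int_{\mathbb R}\varphi(t)\,dt=O(nh_n^p)\cdot8M_0s_n\longrightarrow0.$$

The truncated sum therefore tends to zero in probability. Whenever it is less than one, it equals $\sum_{i\in I_n}T_i$. ∎

**Proof of Theorem 3.1.** By Lemma 3.1 with $a_n=1/u_n$ and with $a_n=0$, the following inequalities hold for all $i\in I_n$ with probability tending to one:

$$|\breve V_i-V_i|<|V_i-1/u_n|,\qquad |\breve V_i/V_i-1|\le1/2.$$

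The first says that $\breve V_i$ and $V_i$ lie on the same side of $1/u_n$, so the two sets of exceedances agree. The second shows that $\breve W_i$ is finite and that $|\breve W_i-W_i|=|\ln(\breve V_i/V_i)|\le2|\breve V_i/V_i-1|$.

Let $L$ be a Lipschitz constant of $\phi$. On this event, the Cauchy–Schwarz inequality gives

$$\sqrt{k_n}\,|\breve P_n\phi-P_n\phi|\le\frac{2L}{\sqrt{k_n}}\sum_{i\in I_n:\,W_i>0}K_i\left|\frac{\breve V_i}{V_i}-1\right|\le2L\big(\|K\|_\infty P_n1\big)^{1/2}\Bigg\{\sum_{i\in I_n}\bigg(\frac{\breve V_i}{V_i}-1\bigg)^2\Bigg\}^{1/2}.$$

Here $P_n1\to1$ in probability by Theorem 2.1, and the last sum is $o_P(1)$ by Lemma 3.1. ∎

**Proof of Theorems 2.2 and 3.2.** Let $Q_n$ be $P_n$ for the first theorem and $\breve P_n$ for the second. By Theorem 3.1, the conclusions of Theorem 2.1 hold for $Q_n$ in both cases. We write $|\cdot|$ for the Euclidean and operator norms, and a dot for the Jacobian in $\theta$.

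*Step 1: regularity of $\psi_\theta$.* On a sufficiently small closed ball $\Theta$ centered at $\theta_0$, we have $\eta_0/2\le\eta\le2$ and

$$\ell(\theta,w):=\ln g_\theta(e^w)=-(1+1/\eta)w+H(\theta,e^{\widetilde\rho w/\eta}),$$

where $H$ is infinitely differentiable on a neighborhood of $\Theta\times[0,1]$. Every partial derivative of $e^{\widetilde\rho w/\eta}$ is bounded on $\Theta\times[0,\infty)$. Hence, on that set, each partial derivative of $\ell$ is $O(1+w)$, those involving a differentiation in $w$ are bounded, and $e^{\ell}\le Me^{-3w/2}$. Now

$$\psi_\theta(w)=\int_0^\infty e^{(1+\alpha)\ell(\theta,t)+t}\,\partial_\theta\ell(\theta,t)\,dt-e^{\alpha\ell(\theta,w)}\,\partial_\theta\ell(\theta,w).$$

The integral is smooth in $\theta$ by dominated convergence. The last term has bounded partial derivatives of every order if $\alpha>0$, and equals $\partial_\theta\ell$ if $\alpha=0$. In both cases $\psi_{\theta_0}$ and $\dot\psi_{\theta_0}$ are Lipschitz in $w$, and for some constant $M_1$,

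$$|\dot\psi_\theta(w)-\dot\psi_{\theta_0}(w)|\le M_1(1+w)|\theta-\theta_0|,\qquad\theta\in\Theta,\ w\ge0.\tag{11}$$

*Step 2: the constants.* Under $P$, the variable $e^w$ has density $g_{\theta_0}$. So

$$P\psi_\theta=\int_1^\infty g_\theta^\alpha\,(\partial_\theta\ln g_\theta)\,(g_\theta-g_{\theta_0})\,dz.$$

This vanishes at $\theta_0$, and its Jacobian there is $\int_1^\infty g_\theta^{1+\alpha}(\partial_\theta\ln g_\theta)(\partial_\theta\ln g_\theta)^\top dz$, evaluated at $\theta_0$.

At $\theta=\theta_0$ and $z=e^{\eta_0t}$, direct calculation gives $g_\theta^\alpha=\eta_0^{-\alpha}e^{-\beta t}$, $\partial_\theta\ln g_\theta=\boldsymbol a(t)/\eta_0$ and $g_\theta\,dz=e^{-t}dt$. In particular,

$$\psi_{\theta_0}(\eta_0t)=\eta_0^{-\alpha-1}\left\{\int_0^\infty\boldsymbol a(s)e^{-bs}ds-\boldsymbol a(t)e^{-\beta t}\right\}=\boldsymbol B\boldsymbol v(t).$$

Substituting $w=\eta_0t$ in the definitions of $P$ and $D$, we obtain

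$$P\psi_{\theta_0}=0,\qquad P\dot\psi_{\theta_0}=\boldsymbol C,\qquad D\psi_{\theta_0}=\boldsymbol B\boldsymbol d,\qquad\|K\|_2^2P(\psi_{\theta_0}\psi_{\theta_0}^\top)=\boldsymbol B\boldsymbol\Sigma\boldsymbol B^\top.\tag{12}$$

*Step 3: solving the equations.* Put $\Psi_n(\theta):=Q_n\psi_\theta$. Theorem 2.1 and (12) give $\Psi_n(\theta_0)\to0$, $\dot\Psi_n(\theta_0)\to\boldsymbol C$ and $Q_n(1+w)\to1+\eta_0\le2$ in probability. Since $Q_n$ has nonnegative weights, (11) shows that, uniformly on $\Theta$,

$$|\dot\Psi_n(\theta)-\boldsymbol C|\le2M_1|\theta-\theta_0|+o_P(1).\tag{13}$$

Shrink the radius $r$ of $\Theta$ so that $2M_1r|\boldsymbol C^{-1}|\le1/4$. With probability tending to one, the map $\theta\mapsto\theta-\boldsymbol C^{-1}\Psi_n(\theta)$ then has Jacobian of norm at most $1/2$ on $\Theta$, and moves $\theta_0$ by at most $r/2$. It is thus a contraction of $\Theta$ into itself. Its fixed point $\theta_n$ is the only zero of $\Psi_n$ in $\Theta$. It is measurable, as the limit of the iterates started at $\theta_0$, and it satisfies

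$$|\theta_n-\theta_0|\le2|\boldsymbol C^{-1}\Psi_n(\theta_0)|=o_P(1).$$

This proves existence, uniqueness and consistency.

Finally, integrating $\dot\Psi_n$ along the segment from $\theta_0$ to $\theta_n$ and using (13) gives $0=\Psi_n(\theta_0)+\{\boldsymbol C+o_P(1)\}(\theta_n-\theta_0)$. Equivalently,

$$\sqrt{k_n}\,(\theta_n-\theta_0)=-\{\boldsymbol C^{-1}+o_P(1)\}\sqrt{k_n}\,Q_n\psi_{\theta_0}.$$

Under (5), Theorem 2.1 and (12) give $\sqrt{k_n}\,Q_n\psi_{\theta_0}\rightsquigarrow\mathcal N_2\big(\lambda\sqrt{f_X(x)}\boldsymbol B\boldsymbol d,\ \boldsymbol B\boldsymbol\Sigma\boldsymbol B^\top\big)$. Slutsky's lemma completes the proof. ∎
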